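# A short proof of the space–time tradeoff for Bayesian structure discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parviainen and Koivisto (2010) showed that posterior probabilities of structural features in a Bayesian network can be computed in time and space governed by the ideals of a family of partial orders. The difficult step is a zeta transform restricted to ideals. Earlier proofs treat it in two phases: they move the input onto the ideals and then sweep the ideals in a suitable order. Here both phases are replaced by a single $2\times 2$ block identity. The resulting recursion also lists the ideals and computes the transposed transform. This gives a self-contained proof of the original bounds for arbitrary partial orders, both for one feature and for all arcs at once.

## 1 INTRODUCTION

Under an order-modular prior, the posterior probability of an arc set in a Bayesian network on $n$ nodes can be computed by dynamic programming over all node subsets (Koivisto and Sood, 2004; Koivisto, 2006). To save memory, one can divide the linear orders on the nodes among several partial orders and handle each partial order $P$ separately, storing values only for its family of ideals $\mathcal I(P)$ (Koivisto and Parviainen, 2010).

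The main theorem of Parviainen and Koivisto (2010), henceforth PK, is that this takes time $O(n^2\sum_P|\mathcal I(P)|)$ and space $O(n\max_P|\mathcal I(P)|)$. Their algorithm also underlies methods that sample partial orders (Niinimäki et al., 2011, 2016). The separate question of how best to divide the linear orders has seen recent progress for permutation problems (Ameli et al., 2026; Dallant and Kozma, 2026).

The difficulty is to sum the scores of the parent sets inside each ideal, when the parent sets need not be ideals themselves. PK use three lemmas to show that certain "tails" partition the subsets of an ideal. A fourth lemma verifies, by induction and case analysis, a sweep that combines the tail sums along a linear extension of $P$. A complementation argument then supplies the dual transform needed for all arcs.

Later work generalized the sweep to all lattices (Björklund et al., 2015) and to posets with suitable edge labelings (Kaski et al., 2016). The latter paper has the shortest justification of the sweep known to us: each input reaches each output above it along exactly one chain with increasing labels. Ayala (2026) gives a compact account for ideals. These transforms take their input on a given lattice or poset. To obtain PK's theorem from them, one must still list the ideals, assign each parent set to the ideal it generates, choose a linear extension, and check that it gives unique increasing chains.

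The present proof needs none of these as a separate step. We split the parent sets and the ideals *together*, according to whether they contain a chosen maximal element. The inclusion matrix then becomes block triangular, and its off-diagonal block only repeats rows of a diagonal block. This is our only lemma, and we use no earlier result without proof.

Several ingredients are borrowed. For the trivial partial order, the recursion is the usual recursive form of the algorithm of Yates (1937). Branching on an element is a standard way to list ideals (see, e.g., Steiner, 1986; Habib et al., 2001), and Gordon and McMahon (1997) use similar branching trees to partition a power set into intervals. The forward and backward sums are those of Koivisto (2006), as adapted by PK. Our contribution is to derive the entire restricted transform, in both directions, from one branching step.

Section 2 fixes the setting. Section 3 reduces the main theorem (PK's Theorem 1) to the transform. Section 4 computes the transform (their Theorems 6 and 7), and Section 5 treats all arcs (their Theorem 8).

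## 2 PRELIMINARIES

The model and assumptions are those of PK. We abbreviate $S\cup\{v\}$ to $S+v$ and $S\setminus\{v\}$ to $S-v$.

### 2.1 NETWORKS AND FEATURES

A network structure $A$ on $N=\{1,\dots,n\}$ is a directed acyclic graph, given by its parent sets $A_v$. The data $D$ have likelihood $\prod_v p(D_v\mid D_{A_v},A_v)$.

For a linear order $L$ on $N$, let $L_v$ be the set of nodes strictly before $v$. An *order-modular* prior gives the pair $(L,A)$ probability $\prod_v\rho_v(L_v)q_v(A_v)$ if $A_v\subseteq L_v$ for all $v$, and probability zero otherwise. A *structural feature* is a product of indicators $f(A)=\prod_v f_v(A_v)$. The presence of a given arc set is an example.

The prior allows each node at most $k$ parents. We write
$$\mathcal F=\{X\subseteq N:|X|\le k\},\qquad K=|\mathcal F|=\sum_{i=0}^k\binom ni .$$

### 2.2 POSTERIOR PROBABILITIES AS SUMS OVER ORDERS

For $X\in\mathcal F$, put $\beta_v(X)=q_v(X)\,p(D_v\mid D_X,X)\,f_v(X)$ if $v\notin X$, and $\beta_v(X)=0$ otherwise. The *zeta transform* of a function $g$ on $\mathcal F$ is
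$$\hat g(Y)=\sum_{X\in\mathcal F,\ X\subseteq Y}g(X).$$
Once $L$ is fixed, the parent sets can be summed out independently, so
$$p(D,f)=\sum_L\prod_{v\in N}\alpha_v(L_v),\qquad\text{where }\ \alpha_v(S)=\rho_v(S)\hat\beta_v(S).\tag{1}$$
The choice $f\equiv1$ gives $p(D)$. As the posterior probability of $f$ is $p(D,f)/p(D)$, it suffices to evaluate (1).

### 2.3 IDEALS, COVERS, AND COSTS

An *ideal* of a partial order $P$ on $N$ is a set that contains all predecessors of its members. The prefixes of a linear extension are ideals, so $|\mathcal I(P)|\ge n+1$. An element of a set $W$ is *maximal in* $W$ if it precedes no other element of $W$. We use two immediate facts.

- **(a)** Removing a maximal element from an ideal leaves an ideal.
- **(b)** An ideal that contains all maximal elements of $W$ contains $W$.

A family $\mathcal P$ of partial orders is an *exact cover* if each linear order on $N$ extends precisely one member. Its members are supplied one at a time. Sections 3 and 5 use the standing assumption that PK state just before their Theorem 1:
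$$K\le|\mathcal I(P)|\qquad\text{for all }P\in\mathcal P.\tag{2}$$

A number or a subset of $N$ occupies unit space. We charge unit time for an arithmetic or bit-vector operation, for reading an input value such as $\beta_v(X)$ or $\rho_v(S)$, and for accessing a table indexed by ideals. The last convention is dispensable, as shown at the end of Section 4.

## 3 POSTERIOR PROBABILITY OF ONE FEATURE

Let $\mathcal P$ be an exact cover. Then (1) is a sum of one contribution for each $P\in\mathcal P$, made up of the terms in which $L$ extends $P$.

Fix $P$. Form a directed graph on $\mathcal I(P)$ with an edge $S\to S+v$ of weight $\alpha_v(S)$ whenever $v\notin S$ and both sets are ideals. The weight of a path is the product of its edge weights. A linear order extends $P$ exactly when all its prefixes are ideals. Hence the contribution of $P$ is the total weight of the paths from $\emptyset$ to $N$.

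Let $F(S)$ be the total weight of the paths from $\emptyset$ to $S$. Grouping paths by their last edge gives $F(\emptyset)=1$ and, for $S\neq\emptyset$,
$$F(S)=\sum_{v\in S:\ S-v\in\mathcal I(P)}F(S-v)\,\alpha_v(S-v).$$
Given the ideals and the weights, we obtain $F(N)$ in time $O(n|\mathcal I(P)|)$ by visiting the ideals in order of size.

Theorem 3 below lists the ideals and evaluates $\hat\beta_v$ at all of them in time $O(K+n|\mathcal I(P)|)$ and space $O(|\mathcal I(P)|)$. We apply it once for each $v$. By (2), the contribution of $P$ then costs time $O(n^2|\mathcal I(P)|)$ and space $O(n|\mathcal I(P)|)$. Reusing the space for successive members of $\mathcal P$ proves the main theorem.

**Theorem 1** *Given an exact cover $\mathcal P$ satisfying (2), time $O(n^2\sum_{P\in\mathcal P}|\mathcal I(P)|)$ and space $O(n\max_{P\in\mathcal P}|\mathcal I(P)|)$ suffice to compute the posterior probability of any structural feature.*

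## 4 ZETA TRANSFORM BY SPLITTING

In this section $P$ and $k$ are arbitrary. Let $Z$ be the matrix with a row for each ideal $Y$ and a column for each $X\in\mathcal F$, whose entry is $1$ if $X\subseteq Y$ and $0$ otherwise. Then $Zg$ lists the values of $\hat g$ at the ideals. Section 5 also needs the product $wZ$ for a row vector $w$.

For an ideal $W$ and a set $C\subseteq W$, consider the interval
$$[C,W]=\{X:C\subseteq X\subseteq W\}.$$
Let $Z_{C,W}$ be the submatrix of $Z$ formed by the rows and columns that lie in this interval. Thus $Z=Z_{\emptyset,N}$. A *pivot* of $[C,W]$ is a maximal element of $W$ that is not in $C$.

**Lemma 2** *If $[C,W]$ has no pivot, then $Z_{C,W}$ is a single row of ones, indexed by $W$. If $x$ is a pivot, then, with the sets that omit $x$ listed first,*
$$Z_{C,W}=\begin{pmatrix}Z_0&0\\ RZ_0&Z_1\end{pmatrix},\qquad Z_0=Z_{C,\,W-x},\quad Z_1=Z_{C+x,\,W}.\tag{3}$$
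*Here $R$ is the matrix that selects rows so that row $Y$ of $RZ_0$ is row $Y-x$ of $Z_0$.*

**Proof** If there is no pivot, then $W$ is the only ideal in the interval by (b), and it contains every set in the interval.

Let $x$ be a pivot. The sets that omit $x$ form $[C,W-x]$ and the others form $[C+x,W]$. This gives the diagonal blocks and the zero block. Now let $Y$ be an ideal in $[C+x,W]$, possibly $W$ itself. Since $Y\subseteq W$, the element $x$ is maximal in $Y$. By (a), $Y-x$ is an ideal in $[C,W-x]$. A set that omits $x$ is contained in $Y$ exactly when it is contained in $Y-x$, which gives the remaining block. ■

Split the vectors $g$ and $w$ in the same way as the matrix. Then (3) says that
$$Z_{C,W}\,g=\begin{pmatrix}Z_0g_0\\ Z_1g_1+R(Z_0g_0)\end{pmatrix},\qquad w\,Z_{C,W}=\big((w_0+w_1R)Z_0,\ \ w_1Z_1\big).$$
Either product therefore takes one product with $Z_0$, one with $Z_1$, and one addition for each row of $Z_1$. The following algorithms transcribe these formulas. Both start at $[\emptyset,N]$ and choose the largest-numbered pivot when there are several.

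**Algorithm 1 (the product $h=Zg$, on the interval $[C,W]$)**

1. If there is no pivot, set $h(W)=\sum_{X\in\mathcal F\cap[C,W]}g(X)$ and return.
2. Choose a pivot $x$. Recurse on $[C,W-x]$ and $[C+x,W]$.
3. For each ideal $Y\in[C+x,W]$, add $h(Y-x)$ to $h(Y)$.

**Algorithm 2 (the product $wZ$, on the interval $[C,W]$)**

1. If there is no pivot, report the value $w(W)$ for each $X\in\mathcal F\cap[C,W]$ and return.
2. Choose a pivot $x$. For each ideal $Y\in[C+x,W]$, add $w(Y)$ to $w(Y-x)$.
3. Recurse on $[C,W-x]$ and $[C+x,W]$.

It remains to count operations. The two algorithms have the same recursion tree, which we build first and store. Its depth is at most $n$, since each step decreases $|W\setminus C|$. The leaves below a tree node partition its interval, and each leaf holds exactly one ideal by Lemma 2. So the tree has $2|\mathcal I(P)|-1$ nodes, and traversing a subtree lists the ideals of its interval in time linear in their number. There are three costs.

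- *Pivots.* A node finds its pivot in time $O(n)$ by intersecting $W$ with the set of strict successors of each candidate. The total is $O(n|\mathcal I(P)|)$, which also covers the time $O(n^2)$ to prepare the successor sets.
- *Additions at internal nodes.* An ideal plays the role of $Y$ at most once for each ancestor of its leaf. The total is $O(n|\mathcal I(P)|)$.
- *Leaves.* If $|C|>k$, the leaf contains no member of $\mathcal F$. Otherwise we list $W\setminus C$ in time $O(n)$ and extend $C$ by up to $k-|C|$ of these elements in increasing order. Backtracking does this in constant time per set. Each member of $\mathcal F$ lies in exactly one leaf, so the total is $O(K+n|\mathcal I(P)|)$.

We store only the tree, one number per ideal, and $O(n)$ further words. This proves the following.

**Theorem 3** *For every partial order $P$ and every $k$, one can list $\mathcal I(P)$ and compute $Zg$ or $wZ$ in time $O(K+n|\mathcal I(P)|)$ and space $O(|\mathcal I(P)|)$. The entries of $wZ$ are reported one at a time.*

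The choice of $\mathcal F$ mattered only at the leaves. If the columns are indexed by the ideals instead, each leaf has the single column $W$. The same proof then gives PK's sparse zeta and up-zeta transforms in time $O(n|\mathcal I(P)|)$ and space $O(|\mathcal I(P)|)$. The leaf intervals are in fact PK's tails. They partition the power set by construction, and the proof never has to identify them.

**Remark** Constant-time access to tables indexed by ideals can be avoided. Number the nodes along a linear extension of $P$, and let $x$ be the largest pivot of $[C,W]$. Any $y\in W$ with $y>x$ precedes or equals a maximal element $z$ of $W$. Then $z>x$, so $z\in C$, and $y$ belongs to every ideal in the interval. The leaves therefore list the ideals in increasing order of $\sum_{y\in Y}2^y$. One merging scan now finds all pairs $(Y-x,Y)$ at a tree node, and one scan for each $v$ finds the edges $S\to S+v$ of Section 3. All bounds are unchanged.

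## 5 POSTERIOR PROBABILITIES OF ALL ARCS

Take $f\equiv1$, fix $P\in\mathcal P$, and compute the graph and the values $F(S)$ of Section 3. Let $B(S)$ be the total weight of the paths from $S$ to $N$. These values are computed like $F$, with the edges reversed. For each node $v$, define a row vector on the ideals by
$$w_v(S)=F(S)\,\rho_v(S)\,B(S+v)$$
if $S\to S+v$ is an edge, and $w_v(S)=0$ otherwise.

Every path from $\emptyset$ to $N$ has exactly one edge that adds $v$. Grouping the paths by this edge gives
$$F(N)=\sum_{S\in\mathcal I(P)}w_v(S)\,\hat\beta_v(S)=(w_vZ)\,\beta_v .$$
The vector $w_v$ does not depend on $\beta_v$, because no edge before or after that edge adds $v$. Imposing the arc $uv$ changes only $\beta_v$, by setting its entries with $u\notin X$ to zero. Hence the contribution of $P$ to $p(D,\,uv\in A)$ is
$$\sum_{X\in\mathcal F:\ u\in X}(w_vZ)(X)\,\beta_v(X).$$

We keep one running total for each arc. For each $P$ and $v$, we run Algorithm 2 on $w_v$. When it reports $(w_vZ)(X)$, we multiply this value by $\beta_v(X)$ and add the product to the total of every arc $uv$ with $u\in X$. At the end we divide all totals by $p(D)$, which is the sum of the values $F(N)$ over $\mathcal P$.

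By Theorem 3 and (2), the time spent on $P$ is $O(n^2K+n^2|\mathcal I(P)|)=O(n^2|\mathcal I(P)|)$. The graph takes space $O(n|\mathcal I(P)|)$. So do the $n(n-1)$ totals, since $|\mathcal I(P)|>n$.

**Theorem 4** *Given an exact cover $\mathcal P$ satisfying (2), time $O(n^2\sum_{P\in\mathcal P}|\mathcal I(P)|)$ and space $O(n\max_{P\in\mathcal P}|\mathcal I(P)|)$ suffice to compute the posterior probabilities of all $n(n-1)$ arcs together.*
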